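\documentclass[9pt,twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{notn}{Notation}
\newtheorem{rem}{Remark}
\newcommand{\pit}{\widetilde{\pi}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Hh}{\widehat{H}}
\title{Estimating Entropy Rate Without Counting States\\
\& The Optimal Exponent For Mixing Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An estimate of the entropy rate of a symbol stream needs an error bar, and
that error bar should not depend on the unknown size of the generator. For
probabilistic finite state automata, Chattopadhyay and Lipson claimed an
error of $O(\log n/n^{1/3})$ from $n$ symbols, whatever the source. No
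estimator achieves this uniformly over all automata. We show that a bound on
mixing alone restores a polynomial rate, with no assumption on the number of
states, on synchronization, or on the smallest transition probability, and we
find the best exponent. If $\tau$ steps of the hidden chain contract total
variation by a factor $\rho$, and the alphabet has $m$ letters, the exponent
is $\gamma=\min\{1/2,\log(1/\rho)/\log(B/\rho)\}$ with $B=(m-1)m^{\tau-1}$.
One estimator, with no tuning parameters, has error $O(n^{-\gamma})$ with
sub-Gaussian tails, and none gains more than a factor of order $\log^3 n$.
When the hypothesis is a geometric tail for the return time to one hidden
state, the same estimator is optimal up to a constant factor. On each fixed
automaton it converges at the rate $n^{-1/2}$.
\end{abstract}

\section{Motivation, Background \& Contribution}
The entropy rate measures how much of a data stream stays unpredictable once
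its whole past is known. Comparing this quantity between streams requires
confidence bounds at finite data lengths. Such bounds are hard to obtain when
the source has hidden states, since the data do not reveal how many there are.

The classical estimators are code lengths. For sources with $k$ states,
universal codes overshoot by $O(k\log n/n)$ per symbol~\cite{WF}, and their
lengths have Gaussian fluctuations~\cite{Kon}. Finite-sample results for
observed Markov chains also depend on size. Kamath and Verd\'u~\cite{KV}
showed that some mixing assumption is unavoidable. Han et al.~\cite{Han}
showed that reversible chains on $k$ states need about $k^2/\log k$ samples
even when they mix well. Gagie~\cite{Gag} gave a lower bound that grows
exponentially with the order of the chain.

Other work allows unbounded memory, and estimates the conditional entropy
given a window of recent symbols. Gabrielli, Galves and Guiol~\cite{GGG} and
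Chazottes and Maldonado~\cite{CM} assume that the remote past has a uniformly
and exponentially small influence. Santana and Ferreira~\cite{SF} replace
this by positivity, a coupling from the past, and exponential mixing. Windows
are poorly suited to automata, however. Section~\ref{secapp} exhibits
two-state machines that mix in one step, and on which a window of length
$\ell$ is biased by order $1/\ell$.

Chattopadhyay and Lipson~\cite{CL} sought a bound for all probabilistic finite
state automata (PFSA). Their main theorem involves the source only through
its alphabet and the frequency of an approximately synchronizing string, and
leads to the rate $O(\log n/n^{1/3})$. It does not hold as stated. Its
statistic averages over strings chosen independently of the source, and so
gives the states the wrong weights. For the synchronizable machine in their
Figure~2, the average over all strings of a given length tends to $0.711$
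bits, while the entropy rate is $0.685$ bits. Changing the statistic cannot
rescue the uniform rate: Theorem~\ref{thmlowM} rules it out even for machines
with a frequent, exactly synchronizing string.

We prove that the aim of~\cite{CL}, a bound free of the number of states, is
nevertheless attainable, and that mixing is the only hypothesis needed.
Theorem~\ref{thmmain} gives the optimal exponent for every alphabet and every
mixing bound. For binary machines whose state distribution contracts by one
half in $\tau\ge2$ steps, the rate is $n^{-1/\tau}$, so the exponent $1/3$ is
the right one exactly when $\tau=3$. For geometrically recurrent machines we
determine the optimal error up to a constant factor. We know of no earlier
valid bound, under either hypothesis alone, that is uniform in the number of
states.

\subsection{Key Insight}
In a PFSA the emitted symbol determines the next state. Hence at most $m^\tau$
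states can be reached from a given state in exactly $\tau$ steps. Mixing
forces every other state to send probability into this small set. Long
excursions from the set are therefore rare, and short excursions are few. A
run of length $n$ behaves as if the machine had $O(n^{1-\gamma})$ states. The
observer cannot see when the small set is visited, but a code that mixes over
machines does not need to.

Several tools are borrowed. Spending a constant number of bits per tree node
is the idea of context tree weighting~\cite{WST}, and priors on infinite
automata appear in~\cite{PBW}. One lower bound hides a parity bit in the
state, a device used for computational hardness in~\cite{Kea}. The other uses
priors with matching moments, as in~\cite{WY,JVHW}. No result of~\cite{CL} is
used.

\subsection{Entropy \& Entropy Rate}
Logarithms are natural. A distribution $p$ has entropy
$H(p)=-\sum_x p(x)\log p(x)$, and $h(p)$ denotes the entropy of a coin with
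bias $p$. The entropy rate of a stationary process is
$\lim_n H(X_1,\dots,X_n)/n$.

\section{Probabilistic Automata \& Their Excursions}
\begin{notn}
The alphabet is $\Sigma=\{0,\dots,m-1\}$ with $m\ge2$. The set of finite
words is $\Sigma^\star$, and $\lambda$ is the empty word. Total variation
distance, with values in $[0,1]$, is written $\|\cdot\|$.
\end{notn}

\begin{defn}[PFSA]
A PFSA $G=(Q,\Sigma,\delta,\pit)$ has a finite state set $Q$, a transition map
$\delta:Q\times\Sigma\to Q$, extended to words as usual, and a distribution
$\pit(q,\cdot)$ on $\Sigma$ for each $q\in Q$. We require the matrix
\[
M(q,q')=\sum_{\sigma:\,\delta(q,\sigma)=q'}\pit(q,\sigma)
\]
to be irreducible, and write $\wp$ for its stationary distribution. The
machine runs by $q_1\sim\wp$, $X_t\sim\pit(q_t,\cdot)$ and
$q_{t+1}=\delta(q_t,X_t)$. Only $s=X_1\cdots X_n$ is observed.
\end{defn}

\begin{defn}[Source Classes]\label{defclass}
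Let $0<\rho<1$, let $\tau\ge1$ be an integer, and let $K\ge1/\rho$.
\begin{enumerate}
\item The mixing class $\cM(\tau,\rho)$ consists of the PFSA with
$\|M^\tau(q,\cdot)-M^\tau(q',\cdot)\|\le\rho$ for all $q,q'$. Its branching
number is $B=(m-1)m^{\tau-1}$.
\item The recurrence class $\cR(K,\rho)$ consists of the PFSA with a state
whose return time $T$ satisfies $\Pr(T>t)\le K\rho^t$ for all integers
$t\ge0$. Its branching number is $B=m$.
\end{enumerate}
The exponent of either class is
\begin{equation}\label{eqgamma}
\gamma=\min\left\{\frac12,\ \frac{\log(1/\rho)}{\log(B/\rho)}\right\}.
\end{equation}
\end{defn}

Neither class restricts $|Q|$. Every PFSA lies in some recurrence class, and
every aperiodic PFSA lies in some mixing class.

\begin{notn}
The symbol $\cC$ stands for either class. Positive constants $C,c$ may change
from line to line. They depend only on $m$ and the two parameters of $\cC$.
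\end{notn}

\subsection{Addresses \& Generations}
We describe a state by the route taken to it from a fixed set.

\begin{defn}[Address]
Let $S\subseteq Q$ be nonempty. An excursion is the run from one visit to $S$
until the next. An address is a pair $(q,w)\in S\times\Sigma^\star$ such that
no nonempty prefix of $w$ leads from $q$ into $S$. An unfinished excursion
that began at $q$ and has emitted $w$ is at address $(q,w)$.
\end{defn}

\begin{thm}[Generations]\label{thmgen}
For each $G\in\cC$ there are a set $S$ with $|S|\le C$ and a partition of its
addresses into sets $V_0,V_1,\dots$ such that:
\begin{enumerate}
\item $|V_j|\le CB^j$ for all $j$.
\item An excursion passes through $V_0,\dots,V_\Gamma$ in order, for some
random $\Gamma$, and spends at most $C$ steps in each.
\item From any starting state in $S$, $\Pr(\Gamma\ge j)\le C\rho^j$.
\end{enumerate}
\end{thm}
\begin{proof}
For $\cR(K,\rho)$, let $S$ consist of the state in Definition~\ref{defclass},
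and let $V_j$ hold the addresses with $|w|=j$. Then $\Gamma=T-1$ and all three
claims follow.

For $\cM(\tau,\rho)$, fix any state $q_0$, and let $S$ be the support of
$M^\tau(q_0,\cdot)$. Then $|S|\le m^\tau$, and the mixing condition gives
\begin{equation}\label{eqhit}
M^\tau(q,S)\ge1-\rho\quad\text{for all }q\in Q.
\end{equation}
Fix $q\in Q$. Call $w$ a \emph{return word} of $q$ if $1\le|w|\le\tau$,
$\delta(q,w)\in S$, and no shorter nonempty prefix of $w$ leads into $S$. Let
$P_q$ be the set of proper prefixes of return words. It contains $\lambda$ by
\eqref{eqhit}, and $|P_q|\le m^\tau$. Call $w\sigma$ an \emph{escape word} of
$q$ if $w\in P_q$ and $w\sigma$ is neither in $P_q$ nor a return word.

A run from $q$ leaves $P_q$ within $\tau$ steps, by a return word or an escape
word. It leaves by a return word exactly when it hits $S$ within $\tau$ steps.
By \eqref{eqhit}, the escape words have total probability at most $\rho$.

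We claim that $q$ has at most $B$ escape words. Map each to $\Sigma^{\tau-1}$,
deleting its last symbol if its length is $\tau$, and padding it with zeros
otherwise. Let $y\in\Sigma^{\tau-1}$. If $y\in P_q$, then no prefix of $y$ is
an escape word and some $y\sigma$ is a return word, so $y$ has at most $m-1$
preimages. If $y\notin P_q$, its only possible preimage is its shortest prefix
outside $P_q$. This proves the claim.

The word of an address now factors uniquely as $e_1\cdots e_jy$. Here each
$e_i$ is an escape word of the state reached before it, and $y\in P_{q'}$ for
the state $q'$ reached after $e_j$. Put this address in $V_j$. Then
$|V_j|\le m^{2\tau}B^j$, and an excursion spends at most $\tau$ steps in
$V_j$. Reaching $V_j$ takes $j$ successive escapes, which has probability at
most $\rho^j$ by the strong Markov property.
\end{proof}

\begin{lem}[A Recurrent State]\label{lemrec}
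The set $S$ of Theorem~\ref{thmgen} contains a state $o$ whose return time
$T$, and whose hitting time $T_0$ from a stationary start, satisfy
$\Pr(T>t)+\Pr(T_0>t)\le Ce^{-ct}$.
\end{lem}
\begin{proof}
In $\cR(K,\rho)$ the bound on $T$ is assumed. In $\cM(\tau,\rho)$,
Eq.~\eqref{eqhit} gives $\wp(S)\ge1-\rho$, so some $o\in S$ has
$\wp(o)\ge p:=(1-\rho)m^{-\tau}$. Contraction gives
$\|M^{i\tau}(q,\cdot)-\wp\|\le\rho^i$. Choose $i$ with $\rho^i\le p/2$. Every
state then hits $o$ within $i\tau$ steps with probability at least $p/2$,
which bounds the tail of $T$. In both classes the bound on $T_0$ follows from
the renewal identity $\Pr(T_0=t)=\wp(o)\Pr(T>t)$.
\end{proof}

\subsection{Occupancy of Addresses}
Let $n_v$ be the number of times $t\le n$ at which the run is at address $v$.
The cost of learning the machine will be proportional to
\[
\Phi=\sum_v\log(1+n_v).
\]

\begin{lem}[Occupancy Bound]\label{lemocc}
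For $G\in\cC$, the set $S$ of Theorem~\ref{thmgen}, and every $u>0$,
\[
\Pr\big(\Phi>C(n^{1-\gamma}+u)\big)\le e^{-u}.
\]
\end{lem}
\begin{proof}
Put $b=\max\{B,1/\rho\}>1$, so that $\gamma=\log(1/\rho)/\log(b/\rho)$. Let
$k\ge0$ be the least integer with $(b/\rho)^k\ge n$. Then
$\rho^k\le n^{-\gamma}$ and $b^k\le bn^{1-\gamma}$. Define
\[
\theta_j=(\rho/b)^{(k-j)_+},\qquad
\Theta_j=\sum_{i=0}^j\theta_i\le C+(j-k)_+ .
\]
For $0<\theta\le1$ and $y\ge0$ we have $\log(1+y)\le\log(1/\theta)+\theta y$.
Apply this with $\theta=\theta_j$ to each address in $V_j$. At most $n$
excursions begin by time $n$. If $\Gamma_i$ is the last generation of the
$i$th excursion, Theorem~\ref{thmgen} gives
\begin{equation}\label{eqphi}
\Phi\le C\sum_{j<k}b^j(k-j)+C\sum_{i=1}^n\Theta_{\Gamma_i}.
\end{equation}
The first sum is at most $Cb^k\le Cn^{1-\gamma}$.

For the second sum, let $\beta=\frac12\log(1/\rho)$ and $\Theta_{-1}=0$.
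Conditionally on the run up to the start of excursion $i$,
\begin{align*}
\mathbb{E}\,e^{\beta\Theta_{\Gamma_i}}-1
&=\sum_{j\ge0}\Pr(\Gamma_i\ge j)
  \big(e^{\beta\Theta_j}-e^{\beta\Theta_{j-1}}\big)\\
&\le C\sum_{j\ge0}\rho^j\theta_j\,\rho^{-(j-k)_+/2}\\
&=C\rho^k\Big(\sum_{j\le k}b^{j-k}+\sum_{j>k}\rho^{(j-k)/2}\Big)
\le Cn^{-\gamma}.
\end{align*}
Hence $\mathbb{E}\exp(\beta\sum_{i\le n}\Theta_{\Gamma_i})\le
\exp(Cn^{1-\gamma})$. Markov's inequality and \eqref{eqphi} complete the
proof.
\end{proof}

\section{Entropy Rate for PFSA of Arbitrary Size}
Conditioning on $q_1$ lowers $H(X_1,\dots,X_n)$ by at most $\log|Q|$, and makes
the states functions of the symbols. The entropy rate of $G$ is therefore
\begin{equation}\label{eqH}
H(G)=\sum_{q\in Q}\wp(q)\,H(\pit(q,\cdot)).
\end{equation}
We will compare both our estimator and $H(G)$ with the unobserved quantity
$\cI/n$, where
\[
\cI=-\sum_{t=1}^n\log\pit(q_t,X_t).
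\]

\begin{defn}[Forest Estimator]\label{defest}
Build a random infinite automaton as follows.
\begin{enumerate}
\item Draw $r\ge1$ with probability $1/(r(r+1))$. The nodes are the pairs
$(i,w)$ with $1\le i\le r$ and $w\in\Sigma^\star$. The nodes $(i,\lambda)$ are
the roots.
\item For each node $(i,w)$ and symbol $\sigma$, independently draw the
successor uniformly from the $r$ roots and the child $(i,w\sigma)$.
\item For each node, independently draw its symbol distribution uniformly
from the simplex.
\end{enumerate}
Let $W(x)$ be the overall probability that this automaton, started at
$(1,\lambda)$, begins by emitting $x$. The estimator is
\[
\Hh=-\frac1n\log W(s).
\]
\end{defn}

The definition uses nothing about the source except its alphabet.

\begin{lem}[Code Length]\label{lemcode}
Let $G$ be any PFSA and $S$ any nonempty set of states. Let $T_S$ be the
number of symbols emitted before the first visit to $S$, and put
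$\kappa=m+m\log_2(|S|+2)$. Then
\begin{equation}\label{equp}
n\Hh\le\cI+2\log(|S|+2)+\kappa(\Phi+T_S).
\end{equation}
Moreover, $\Pr(n\Hh<\cI-u)\le e^{-u}$ for every $u>0$.
\end{lem}
\begin{proof}
Fix the run, and take $r=|S\cup\{q_1\}|$. This value has prior probability at
least $(|S|+2)^{-2}$. Label the roots by the states of $S\cup\{q_1\}$, with
$q_1$ first. Consider the following successor rule. From $(q,w)$, the symbol
$\sigma$ leads to the root $\delta(q,w\sigma)$ if that state is in $S$, and to
the child otherwise.

Under this rule the forest follows the addresses of the run, after an initial
stretch of at most $T_S$ nodes, each visited once. Write $n_v$ for the visit
counts of all these nodes, and $\Phi'=\sum_v\log(1+n_v)\le\Phi+T_S$. At most
$\Phi'/\log2$ nodes are visited. The random successors agree with the rule at
all of them with probability at least $(r+1)^{-m\Phi'/\log2}$.

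Suppose node $v$ represents state $q$ and emits $\sigma$ exactly $n_{v\sigma}$
times. Averaging over its symbol distribution gives the factor
\begin{equation}\label{eqlap}
\frac{(m-1)!\prod_\sigma n_{v\sigma}!}{(n_v+m-1)!}
\ge\frac{\prod_\sigma\pit(q,\sigma)^{n_{v\sigma}}}{(1+n_v)^{m-1}}.
\end{equation}
The inequality holds because a multinomial probability is at most one and
$\binom{n_v+m-1}{m-1}\le(1+n_v)^{m-1}$. Multiplying these bounds gives
\eqref{equp}.

The last claim is Barron's inequality~\cite{Bar}. We have
$\mathbb{E}[W(s)e^{\cI}\mid q_1]\le\sum_{x\in\Sigma^n}W(x)=1$, and Markov's
inequality applies.
\end{proof}

\begin{lem}[Fluctuation of Information]\label{lemfluc}
For $G\in\cC$ and $u>0$, with probability at least $1-Ce^{-u}$,
\[
|\cI-nH(G)|\le C\big(\sqrt{nu}+u+\log(2n)\big).
\]
\end{lem}
\begin{proof}
Cut the run at its visits to the state $o$ of Lemma~\ref{lemrec}. Piece $0$
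precedes the first visit, and pieces $1,2,\dots$ are i.i.d. Let $T_i$ be the
length of piece $i$, and $I_i$ the sum of $-\log\pit(q_t,X_t)$ over it. Given
the starting state, $e^{-I_i}$ is the probability of the word of that piece.
Fewer than $m^{t+1}$ words have length at most $t$, so
\[
\Pr(I_i>y)\le\Pr(T_i>t)+m^{t+1}e^{-y}.
\]
With $t=\lfloor y/(2\log m)\rfloor$, this is at most $Ce^{-cy}$.

A piece with $i\ge1$ visits $q$ on average $\wp(q)/\wp(o)$ times. By
\eqref{eqH}, $\xi_i=I_i-H(G)T_i$ has mean zero. Its exponential tail gives
$\mathbb{E}e^{\beta\xi_i}\le e^{C\beta^2}$ for $|\beta|\le c$. Now
\[
|\cI-nH(G)|\le\max_{k\le n}\Big|\sum_{i=1}^k\xi_i\Big|
+2\max_{0\le i\le n}(I_i+T_i\log m).
\]
Doob's inequality for $\exp(\pm\beta\sum_i\xi_i)$ bounds the first term by
$C(\sqrt{nu}+u)$, except with probability $2e^{-u}$. A union bound shows that
the second is at most $C(u+\log(2n))$, except with probability $Ce^{-u}$.
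\end{proof}

These lemmas will give the upper bound. For lower bounds, the obstacle is that
an observer can exploit repeated contexts long before most contexts have been
seen. For i.i.d.\ data this saves a logarithmic factor in sample
size~\cite{VV,WY,JVHW}. The next lemma lets one hidden bit mask all such
repetitions.

\begin{lem}[Independent Parities]\label{lempar}
Let $w_1,\dots,w_L$ be independent and uniform on a set of size $N\ge400L$.
With probability at least $0.94$, the linear forms
\[
\Lambda_i=f(w_i)+\sum_{i'<i}g(w_{i'}),\qquad1\le i\le L,
\]
in the $2N$ unknowns $f(w),g(w)$ are linearly independent over $\mathbb{F}_2$.
\end{lem}
\begin{proof}
Call a set of indices \emph{paired} if each value occurs an even number of
times among the corresponding $w_i$. A fixed set of even size $v$ is paired
with probability at most $(v-1)!!\,N^{-v/2}\le(v/N)^{v/2}$.

Suppose $\sum_{i\in A}\Lambda_i=0$ with $A$ nonempty. The coefficients of $f$
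show that $A$ is paired, so $A=\{i_1<\dots<i_{2k}\}$. The coefficients of $g$
show that
\[
U=[i_1,i_2)\cup\dots\cup[i_{2k-1},i_{2k})
\]
is paired too. Thus $v=\max\{|A|,|U|\}$ is even, and $2\le v\le L$.

The set $A$ is determined by the $k\le v/2$ left endpoints of these intervals
and by their lengths, which sum to at most $v$. So at most $(2eL/v)^{v/2}2^v$
sets $A$ give a particular $v$. Applying the pairing bound to the larger of
$A$ and $U$, the probability of a dependence is at most
\[
\sum_{v=2,4,\dots}(8eL/N)^{v/2}<0.06.\qedhere
\]
\end{proof}

\begin{thm}[Lower Bound Under Recurrence]\label{thmlowR}
Let $\rho m>1$ and $n\ge C$. Every estimator errs by at least $cn^{-\gamma}$,
with probability at least $1/3$, on some $G\in\cR(K,\rho)$.
\end{thm}
\begin{proof}
Let $\ell$ be the least integer with $(m/\rho)^\ell\ge n$. Put $N=m^\ell$ and
$\eta=\rho^{\ell+4}/4000$. Then $\eta\ge cn^{-\gamma}$ and $n\eta\le N/4000$.

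For $f,g:\Sigma^\ell\to\mathbb{F}_2$, define a machine $G_{f,g}$. Its states
are pairs $(x,z)$, where $z\in\mathbb{F}_2$ and $x$ is either a root $o$ or a
word of length at most $\ell$.
\begin{itemize}
\item From $(o,z)$, emit $0$ with probability $1-\eta$ and move to $(o,z+1)$.
Otherwise emit $1$ and move to $(\lambda,z)$.
\item From $(w,z)$ with $|w|<\ell$, emit a uniform symbol $\sigma$ and move to
$(w\sigma,z)$.
\item From a leaf $(w,z)$, where $|w|=\ell$, emit the bit $z+f(w)$. Every
symbol leads to $(o,z+g(w))$.
\end{itemize}
Transitions not listed have probability zero and are arbitrary. Let $G_\ast$
be the machine with $g=0$ whose leaves emit a fair bit instead.

We first check that these machines lie in $\cR(K,\rho)$. Start at $(o,0)$, and
let $E$ be the number of entries into the tree before the first return. A trip
through the tree takes $\ell+2$ steps, and at most two other steps precede the
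return. Thus $T\le2+E(\ell+2)$. Every visit to $(o,1)$ ends in a return unless
it enters the tree, so $\Pr(E\ge i)\le2\eta^i$ for $i\ge1$. If $T>t\ge2$, then
$E\ge1$ and $t<E(\ell+4)$. Hence
\[
\Pr(T>t)\le2\eta^{\lceil t/(\ell+4)\rceil}\le\rho^t .
\]
For $t\le1$ the required bound follows from $K\ge1/\rho$.

The first coordinate is a Markov chain with the same law in all these
machines. By symmetry, the stationary bit $z$ is uniform and independent of
it. The leaves have total stationary mass $\nu=\eta/(1+(\ell+1)\eta)$. By
\eqref{eqH},
\begin{equation}\label{eqgap}
H(G_\ast)-H(G_{f,g})=\nu\log2\ge cn^{-\gamma}.
\end{equation}

Now draw $f$ and $g$ uniformly. The successive leaf words $w_1,w_2,\dots$ are
independent and uniform. Let $L=\lfloor N/400\rfloor$. By Markov's inequality,
more than $L$ leaves are visited by time $n$ with probability at most
$400n\nu/N\le0.1$. Condition on the initial bit and on the path of the first
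coordinate. This fixes all symbols emitted away from leaves, and the $i$th
leaf emits $\Lambda_i$ plus a known constant. When the forms are independent,
these bits are independent and fair, exactly as under $G_\ast$.

By Lemma~\ref{lempar}, the law of $s$ under the random machine is within
$0.16$ of its law under $G_\ast$. Any test between the two has error
probabilities summing to at least $0.84$. An estimate with error less than
half the gap \eqref{eqgap} gives a correct test, which proves the claim.
\end{proof}

In the mixing class a hidden bit would itself have to mix, so there we mask
repetitions by matching moments. The following lemma is an explicit version
of the construction in~\cite{WY,JVHW}.

\begin{lem}[Matched Priors]\label{lemprior}
For each integer $J\ge1$ there are distributions $\mu_0,\mu_1$ on $[0,1]$ with
equal moments up to order $J$, and with
$\int h\,d\mu_1-\int h\,d\mu_0\ge2/(27J^2)$.
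\end{lem}
\begin{proof}
Let $F(x)=\sum_{|k|<J}(1-|k|/J)e^{\mathrm{i}kx}\ge0$ be the Fej\'er kernel.
For $a\in\{0,1\}$, give weight $F(x)/(2J)$ to each point $x=\pi(2i+a)/(2J)$,
$0\le i<2J$. Let $\mu_a$ be the image of these weights under $p=\sin^2(x/2)$.
If $\psi(x)=\varphi(\sin^2(x/2))$ has an absolutely convergent Fourier series,
then
\[
\int\varphi\,d\mu_a=\sum_{l\in\mathbb{Z}}(-1)^{al}\,\widehat{F\psi}(2Jl).
\]
For a polynomial $\varphi$ of degree at most $J$, only $l=0$ contributes. So
both measures have mass one, and their moments agree.

Take $\varphi=h$. Multiply the expansion
\[
-\log\sin^2(x/2)=2\log2+\sum_{k\ne0}e^{\mathrm{i}kx}/|k|
\]
by $\sin^2(x/2)$, and add the shift of the product by $\pi$. This gives
\[
\widehat\psi(k)=-\frac{1+(-1)^k}{2|k|(k^2-1)},\qquad|k|\ge2.
\]
Hence $\widehat{F\psi}(2Jl)\le0$ for odd $l$. Keeping only $l=\pm1$, the
difference of the integrals is at least
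\[
\frac4{(3J)^3}\sum_{k\text{ even}}\widehat F(k)
=\frac{2(F(0)+F(\pi))}{27J^3}\ge\frac2{27J^2}.\qedhere
\]
\end{proof}

\begin{thm}[Lower Bound Under Mixing]\label{thmlowM}
Let $B=(m-1)m^{\tau-1}$, $\rho B>1$ and $n\ge C$. Every estimator errs by at
least $cn^{-\gamma}/\log^3n$, with probability at least $1/3$, on some
$G\in\cM(\tau,\rho)$. This $G$ can be chosen so that the word $0^\tau$ sends
all states to one state and has probability at least $(1-\rho)^2$.
\end{thm}
\begin{proof}
Let $j$ be the least integer with $(B/\rho)^j\ge n$, and put
\[
N=B^j,\qquad\eta=\frac{\rho}{\tau(j+1)},\qquad\rho'=\rho-\tau\eta .
\]
Then $\sqrt n\le N\le Bn$ and $(\rho')^j\ge\rho^j/e\ge cn^{-\gamma}$.

A \emph{block} is a word of length $\tau$ whose last symbol is nonzero. There
are $B$ blocks. The states are a root $o$ and all prefixes of concatenations
of $j$ blocks. The $N$ full concatenations are the leaves.
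\begin{itemize}
\item From $o$, emit $0$ with probability $1-\eta$ and stay. Otherwise emit
$1$ and move to $\lambda$.
\item From a non-leaf $w$ with $\tau\nmid|w|+1$, emit a uniform symbol
$\sigma$ and move to $w\sigma$.
\item From a non-leaf $w$ with $\tau\mid|w|+1$, emit $0$ with probability
$1-\rho'$ and move to $o$. Otherwise emit a uniform nonzero $\sigma$ and move
to $w\sigma$.
\item From a leaf $w$, emit $1$ with probability $p_w$ and $0$ otherwise.
Every symbol leads to $o$.
\end{itemize}
Transitions not listed have probability zero and lead to $o$. Within $\tau$
steps, each state in the tree reaches $o$ with probability at least $1-\rho'$.
Therefore, for every state $q$,
\[
M^\tau(q,o)\ge(1-\rho')(1-\eta)^\tau\ge1-\rho .
\]
So the machine is in $\cM(\tau,\rho)$, and $\wp(o)\ge1-\rho$. The word
$0^\tau$ sends every state to $o$, and has probability at least
$\wp(o)(1-\eta)^\tau\ge(1-\rho)^2$.

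The matrix $M$ does not depend on the $p_w$. The leaves are equally likely,
with total mass $\nu=\wp(o)\eta(\rho')^j\ge cn^{-\gamma}/\log n$. By
\eqref{eqH},
\[
H(G)=H_0+\frac\nu N\sum_wh(p_w),
\]
where $H_0$ does not depend on the $p_w$.

Let $J=\lceil\log n\rceil$ and $\Delta=\nu/(54J^2)$. Under hypothesis
$a\in\{0,1\}$, draw the $p_w$ independently from the prior $\mu_a$ of
Lemma~\ref{lemprior}. The two prior means of $H(G)$ differ by at least
$4\Delta$. By Chebyshev's inequality, $H(G)$ is within $\Delta$ of its prior
mean except with probability $O(J^4/N)=o(1)$.

A step from $o$ begins a trip to a given leaf with probability
$\eta(\rho'/B)^j\le1/n$. The initial partial trip adds at most one visit. A
given leaf is thus visited more than $J$ times by time $n$ with probability at
most $\binom nJn^{-J}\le1/J!$. If a run visits no leaf more than $J$ times,
its probability is a polynomial of degree at most $J$ in each $p_w$, and has
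the same mean under both hypotheses. The two laws of $s$ are therefore within
$N/J!=o(1)$ of each other.

Outside an event of probability $o(1)$, an estimate with error below $\Delta$
identifies the hypothesis. So on some machine the error is at least $\Delta$
with probability at least $1/2-o(1)$. Finally,
$\Delta\ge cn^{-\gamma}/\log^3n$.
\end{proof}

\begin{thm}[Main Theorem]\label{thmmain}
Let $\cC$ be $\cM(\tau,\rho)$ or $\cR(K,\rho)$, with branching number $B$ and
exponent $\gamma$ as in \eqref{eqgamma}. There are constants $C,c>0$,
depending only on $m$ and the parameters of $\cC$, with the following
properties.
\begin{enumerate}
\item For every $G\in\cC$, of any size, every $n\ge1$ and every
$0<\epsilon\le1$, the forest estimator satisfies
\begin{equation}\label{eqmain}
\Pr\big(|\Hh-H(G)|>Cn^{-\gamma}+\epsilon\big)\le Ce^{-cn\epsilon^2}.
\end{equation}
\item For $n\ge C$, every estimator $\widetilde H$ satisfies
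\[
\sup_{G\in\cC}\Pr\big(|\widetilde H-H(G)|\ge cn^{-\gamma}/L_n\big)\ge\frac13 .
\]
Here $L_n=\log^3n$ if $\cC$ is a mixing class with $\rho B>1$, and $L_n=1$ in
all other cases.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Apply Lemma~\ref{lemcode} to the set $S$ of Theorem~\ref{thmgen}, for which
$\kappa\le C$ and $T_S\le T_0$. By Lemmas~\ref{lemrec} and~\ref{lemocc}, with
probability at least $1-Ce^{-u}$,
\[
-u\le n\Hh-\cI\le C(n^{1-\gamma}+u).
\]
Lemma~\ref{lemfluc} then gives, with probability at least $1-Ce^{-u}$,
\[
|\Hh-H(G)|\le C\big(n^{-\gamma}+\sqrt{u/n}+u/n\big).
\]
Taking $u=cn\epsilon^2$ with $c$ small proves \eqref{eqmain}.

(2) For $\rho B>1$, use Theorems~\ref{thmlowR} and~\ref{thmlowM}. For
$\rho B\le1$ we have $\gamma=1/2$. Both classes contain the one-state machines
that emit a bit with bias $1/4$ or $1/4+c/\sqrt n$. For small $c$, Pinsker's
inequality puts their laws on $\Sigma^n$ within $1/3$ of each other. Their
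entropy rates differ by order $n^{-1/2}$, and the claim follows by testing as
before.
\end{proof}

\begin{rem}
Three points about \eqref{eqmain} deserve mention.
\begin{itemize}
\item The term $Cn^{-\gamma}$ pays for the unknown machine. The term $\epsilon$
covers fluctuations that would remain if the machine were known.
\item The estimator is the same for all classes. Only the error bar uses their
parameters.
\item Since $\Hh$ is a code length per symbol, compression is optimal on
$\cR(K,\rho)$ up to a constant factor. No logarithmic saving is possible there.
\end{itemize}
\end{rem}

\begin{cor}[To Theorem~\ref{thmmain}]
At confidence $3/4$, the rate $n^{-1/2}$ is attainable uniformly on $\cC$ if
and only if $\rho B\le1$. The rate $\log n/n^{1/3}$ of~\cite{CL} is attainable
if and only if $\rho^2B\le1$, and its logarithm is then unnecessary.
\end{cor}
\begin{proof}
The two conditions are equivalent to $\gamma=1/2$ and $\gamma\ge1/3$. When one
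fails, the lower bound exceeds the corresponding rate by a power of $n$.
\end{proof}

The uniform guarantee costs nothing asymptotically on an individual source.
The next statement is of a kind familiar for universal codes~\cite{WF,Kon}.

\begin{cor}[To Lemma~\ref{lemcode}]
For every fixed PFSA $G$, the variable $\sqrt n(\Hh-H(G))$ converges in law to
a centered normal variable with variance $\lim_n\mathrm{Var}(\cI)/n$.
\end{cor}
\begin{proof}
Take $S=Q$. Then $T_S=0$ and $\Phi\le|Q|\log(1+n)$, so $(n\Hh-\cI)/\sqrt n$
tends to zero in probability. The sum $\cI$ is an additive functional of the
finite irreducible chain $(q_t,X_t)$, and the central limit theorem for such
chains applies.
\end{proof}

\section{Algorithmic Implementation}
For each $r$, the contribution to $W(s)$ is a finite sum. Read $s$ from the
first root. When a node and a symbol are met together for the first time,
branch over the $r+1$ possible successors, each with weight $1/(r+1)$. Reuse
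the stored choice at later meetings. At the end, multiply the weight of each
branch by the left side of \eqref{eqlap} for every visited node, and add the
results. The values $r>r_0$ have total prior weight $1/(r_0+1)$, so $W(s)$ can
be computed to any accuracy.

This procedure takes exponential time. Theorem~\ref{thmmain} concerns the
amount of data required, and we do not know whether its exponent can be
reached in polynomial time. The constants in \eqref{eqmain} are effective, but
we have not optimized them.

\subsection{Application to Binary Sources \& Window Estimators}\label{secapp}
For $m=2$, the class $\cM(\tau,1/2)$ has $B=2^{\tau-1}$, and so
$\gamma=\min\{1/2,1/\tau\}$. For fixed $\tau\ge2$, accuracy $\epsilon$ thus
requires $\epsilon^{-\tau}$ symbols, up to logarithmic factors, however large
the machine is. For $\tau=1$ we have $B=1$, and the rate is $n^{-1/2}$ for
every $\rho<1$.

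Truncating the past gives no comparable guarantee. Take two states $z=\pm1$.
Emit $1$ with probability $(1+\zeta z)/2$, and change state exactly when $1$ is
emitted. The two rows of $M$ are equal, so this machine lies in every binary
mixing class. The stationary mean of $z$ is $-\zeta$.

Put $D(x)=\log2-h((1+x)/2)$, so that $x^2/2\le D(x)\le x^2$ and
$H(G)=\log2-D(\zeta)$. Let $Y=\mathbb{E}[z_1\mid X_1,\dots,X_\ell]$. The
conditional mean of $z_{\ell+1}$ is $\pm Y$. The mutual information between
$z_1$ and the first $\ell$ symbols is at most $\ell D(\zeta)\le\ell\zeta^2$.
Pinsker's inequality gives $\mathbb{E}Y^2\le\zeta^2+2\ell\zeta^2\le
3\ell\zeta^2$. Consequently
\begin{align*}
H(X_{\ell+1}\mid X_1,\dots,X_\ell)-H(G)
&=D(\zeta)-\mathbb{E}D(\zeta Y)\\
&\ge\zeta^2/2-3\ell\zeta^4 .
\end{align*}
At $\zeta^2=1/(12\ell)$ the last expression equals $1/(48\ell)$. So even the
exact conditional entropy for a window of length $O(\log n)$ has worst-case
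error at least of order $1/\log n$. The forest estimator has error
$O(n^{-1/2})$ uniformly on these machines.

\section{Summary \& Conclusion}
For probabilistic automata over a fixed alphabet, a bound on mixing can
replace a bound on the number of states. We determined the resulting exponent
for every alphabet size, mixing length and contraction factor, and attained
all these exponents with one estimator. This settles when the rate proposed
in~\cite{CL} is valid, when it can be improved, and when it is impossible.
Under geometric recurrence the upper and lower bounds agree up to constants.
Two questions remain open: the exact logarithmic factor for mixing classes
with $\rho B>1$, and the best exponent attainable in polynomial time.

\end{document}
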